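\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, paralist, bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{{\bm{\beta}}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Kolmogorov-Arnold representations with smooth outer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber found a version of the Kolmogorov-Arnold representation in which the outer function inherits H\"older regularity from the represented function. His construction stops at smoothness $\beta=1,$ and he left open whether it extends to higher order or anisotropic smoothness. We settle both questions. For $\beta>1$ and $d\geq 2,$ finitely many fixed, bounded and possibly discontinuous interior functions can represent all $\beta$-smooth functions of $d$ variables with $\alpha$-smooth outer functions if and only if $\alpha<\beta/d.$ For $\alpha=(1-\eps)\beta/d,$ the minimal number of summands is of the exact order $\log(1/\eps).$ The same holds for anisotropic classes, with $\beta/d$ replaced by the effective smoothness. We also show that a ReLU network with $O(\log n)$ layers of bounded width and one layer of width $O(n)$ approximates all these classes uniformly at the optimal linear rate, while only its output weights depend on the target.
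\end{abstract}

\paragraph{Keywords:} Kolmogorov-Arnold representation theorem; H\"older classes; anisotropic smoothness; lower bounds; deep ReLU networks.

\section{Introduction}

How much of the smoothness of a function survives in its Kolmogorov-Arnold (KA) representation? By Kolmogorov's theorem \cite{Kolmogorov}, there are fixed continuous interior functions $\phi_{p,q}$ such that every continuous $f:[0,1]^d\to\R$ can be written as
\begin{align}
	f(x_1,\ldots,x_d)=\sum_{q=1}^N g_q\Big(\sum_{p=1}^d \phi_{p,q}(x_p)\Big),
	\label{eq.KA}
\end{align}
with $N=2d+1$ and continuous outer functions $g_q.$ The theorem guarantees nothing beyond continuity of the $g_q,$ however smooth $f$ is. This is a classical objection to its use for neural networks \cite{GP}. Approximation bounds derived from it therefore usually take the regularity of the outer functions as a hypothesis \cite{MY,LS}.

Schmidt-Hieber showed that this regularity can be proved once the interior functions are allowed to jump. Throughout the article, $d\geq 2.$

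\begin{thm}[Theorem 2 in \cite{SH}]\label{thm.SH}
There is a monotone function $\phi$ with the following property. If $\beta\leq 1$ and $f:[0,1]^d\to\R$ is H\"older continuous with exponent $\beta,$ then $f(\bx)=g(3\sum_{p=1}^d 3^{-p}\phi(x_p))$ for a function $g$ on the Cantor set that is H\"older continuous with exponent $\alpha=\beta\log 2/(d\log 3).$
\end{thm}

The Cantor set has dimension $\kappa=\log 2/\log 3,$ and so $\alpha/\kappa=\beta/d.$ The ratio of smoothness to dimension, which governs approximation rates, is preserved. The main theorem of \cite{SH} turns this into a ReLU network with $O(\log n)$ narrow layers and one layer of width $O(n)$ that has $L^\gamma$-error $O(n^{-\beta/d})$ for $\beta\leq 1$ and $\gamma<\infty.$ Higher order and anisotropic smoothness are left open there.

With one summand, the restriction to $\beta\leq 1$ cannot be lifted. If all coordinate functions are $\alpha$-smooth functions of the same real-valued map, then an $\alpha$-smooth curve covers the cube, and this forces $\alpha\leq 1/d.$

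This article determines what can be done with several summands. For every $\beta>0$ and $\eps\in(0,1),$ we construct a representation \eqref{eq.KA} of the $\beta$-smooth functions with $O(\log(2/\eps))$ summands and outer functions of smoothness $(1-\eps)\beta/d$ on the real line (Theorem \ref{thm.rep}). For example, the outer functions are Lipschitz if $\beta>d$ and $k$ times continuously differentiable if $\beta>kd.$ We are not aware of an earlier representation with fixed interior functions that gives even Lipschitz outer functions for all sufficiently smooth $f.$

For $\beta>1,$ we then show that of the order of $\log(1/\eps)$ summands are needed, even if the interior maps are not required to be additive (Theorem \ref{thm.lower}). In particular, the equality $\alpha/\kappa=\beta/d$ in Theorem \ref{thm.SH} is impossible for every $\beta>1$ and every finite $N.$ Both results cover anisotropic classes.

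Section \ref{sec.ReLU} extends the network theorem of \cite{SH} to all these classes and to the uniform norm. Section \ref{sec.lit} compares the results with earlier work and lists the origins of the ideas that we use.

\section{KA representations for arbitrary smoothness}\label{sec.rep}

For $\alpha>0$ and $k=\lceil\alpha\rceil-1,$ the H\"older norm of a univariate function is
\begin{align*}
	\|g\|_{C^\alpha}=\max_{l\leq k}\|g^{(l)}\|_\infty+\sup_{x\neq y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{\alpha-k}}.
\end{align*}
Let $\bb=(\beta_1,\ldots,\beta_d)\in(0,\infty)^d.$ For $f:[0,1]^d\to\R,$ let $\|f\|_\bb$ be the supremum of the $C^{\beta_p}$-norm of $x_p\mapsto f(\bx)$ over all $p$ and all values of the other variables. The functions with finite norm form a Banach space $\mH^\bb.$ We fix an integer $b\geq\max_p\beta_p$ and define the effective smoothness
\begin{align*}
	s:=\Big(\sum_{p=1}^d\frac 1{\beta_p}\Big)^{-1}.
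\end{align*}
In the isotropic case $\bb=(\beta,\ldots,\beta),$ the space $\mH^\bb$ contains the usual H\"older class and $s=\beta/d.$ The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $f$ or on the resolution parameters $j,t,n.$

Our interior functions rearrange binary digits. Fix for each $x\in[0,1]$ one expansion $x=\sum_{k\geq 1}a_k(x)2^{-k}.$ Let $\mI=\{1,\ldots,d\}\times\{1,2,\ldots\},$ where $(p,k)$ stands for the $k$-th digit of $x_p.$ Let $\Omega=\{0,1\}^\mI$ and define $X:\Omega\to[0,1]^d$ by $X_p(\omega)=\sum_k\omega_{p,k}2^{-k}.$ For a finite set $D\subset\mI,$ denote by $V(D)$ the space of functions on $\Omega$ that depend only on the digits in $D.$

A \emph{schedule} is a map $T_q:\mI\to(0,\infty)$ for which all sets $D_q(t):=\{T_q\leq t\}$ are finite. One should think of $D_q(t)$ as the digits that the $q$-th summand may read when the target accuracy is $2^{-t}.$ The first lemma converts approximations at each accuracy into an exact representation.

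\begin{lem}\label{lem.transfer}
Let $0<\alpha<\bar\alpha$ and let $T_1,\ldots,T_N$ be schedules with $|D_q(t)|\leq t/\bar\alpha+O(1).$ There are functions $\phi_{p,q}:[0,1]\to[0,1]$ with the following property. If $\|f\|_\infty\leq Q$ and, in the uniform norm on $\Omega,$
\begin{align}
	\dist\Big(f\circ X,\ \sum_{q=1}^N V(D_q(t))\Big)\leq Q2^{-t},\qquad t=1,2,\ldots,
	\label{eq.dist}
\end{align}
then \eqref{eq.KA} holds on all of $[0,1]^d$ with outer functions that are linear in $f$ and satisfy $\|g_q\|_{C^\alpha(\R)}\lesssim Q.$ If $k\mapsto T_q(p,k)$ is strictly increasing, then so is $\phi_{p,q}.$
\end{lem}

\begin{proof}
Choose $\lambda\in(2^{-\bar\alpha/\alpha},1/2).$ List $\mI$ by increasing value of $T_q,$ breaking ties first by $k$ and then by $p,$ and let $n_q(p,k)\geq 1$ be the position of $(p,k)$ in the list. Define
\begin{align}
	\phi_{p,q}(x):=\sum_{k\geq 1}a_k(x)\lambda^{n_q(p,k)},\qquad \Psi_q(\omega):=\sum_{(p,k)\in\mI}\omega_{p,k}\lambda^{n_q(p,k)}.
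	\label{eq.phi}
\end{align}
Suppose that $\omega$ and $\omega'$ first differ at position $m$ of the list, and that $\omega$ has the digit one there. Then
\begin{align}
	\Psi_q(\omega)-\Psi_q(\omega')\geq\lambda^m-\sum_{l>m}\lambda^l=c\lambda^m,\qquad c:=\frac{1-2\lambda}{1-\lambda}>0.
	\label{eq.gap}
\end{align}
If $x<y,$ the expansion of $x$ precedes that of $y$ lexicographically. Hence \eqref{eq.gap} implies the claim on monotonicity.

For a function $F$ on $\Omega,$ let $E_{q,t}F(\omega)$ be the value of $F$ after all digits of $\omega$ outside $D_q(t)$ have been set to zero. The $E_{q,t}$ are commuting projections of norm one, with range $V(D_q(t)).$ Put $R_0=I$ and $R_t=\prod_{q}(I-E_{q,t})$ for $t\geq 1,$ and let $F=f\circ X.$ Since $R_t$ annihilates each $V(D_q(t)),$ the assumptions give $\|R_tF\|_\infty\leq 2^NQ2^{-t}$ for all $t\geq 0.$ Since $D_q(t)$ grows with $t,$ we have $R_tR_{t-1}=R_t.$ Telescoping the product in $I-R_t$ yields
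\begin{align*}
	R_{t-1}F-R_tF=(I-R_t)R_{t-1}F=\sum_{q=1}^Nh_{q,t},\quad h_{q,t}:=E_{q,t}\prod_{q'<q}(I-E_{q',t})R_{t-1}F.
\end{align*}
Thus $F=\sum_q\sum_{t\geq 1}h_{q,t},$ where $h_{q,t}\in V(D_q(t))$ and $\|h_{q,t}\|_\infty\leq 4^NQ2^{-t}.$

Partition $\Omega$ according to the digits in $D_q(t).$ These digits form an initial segment of the list. By \eqref{eq.gap}, the images of the parts under $\Psi_q$ have mutual distance at least $\eta=c\lambda^{|D_q(t)|}.$ Consider the function on $\R$ that takes the corresponding value of $h_{q,t}$ on the $\eta/3$-neighborhood of each image and is zero elsewhere. Let $g_{q,t}$ be its convolution with a fixed smooth probability density, rescaled to have support $[-\eta/3,\eta/3].$ Then $g_{q,t}\circ\Psi_q=h_{q,t}$ and $\|g_{q,t}^{(l)}\|_\infty\lesssim Q2^{-t}\eta^{-l}$ for $l\leq\lceil\alpha\rceil.$ Therefore
\begin{align*}
	\|g_{q,t}\|_{C^\alpha}\lesssim Q2^{-t}\eta^{-\alpha}\lesssim Q\big(\lambda^{-\alpha/\bar\alpha}/2\big)^t.
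\end{align*}
By the choice of $\lambda,$ the series $g_q:=\sum_tg_{q,t}$ converges in $C^\alpha(\R),$ and $F=\sum_qg_q\circ\Psi_q.$ Inserting $\omega_{p,k}=a_k(x_p)$ gives \eqref{eq.KA}.
\end{proof}

An example shows why several schedules help. Suppose that $f$ has a Lipschitz gradient. Let $\by$ collect the digits of $\bx$ with $k\leq t/2,$ and let $\bz_1$ and $\bz_2$ collect the odd and the even digits with $t/2<k\leq t.$ Then
\begin{align*}
	f(\bx)=f(\by+\bz_1)+f(\by+\bz_2)-f(\by)+O(2^{-t}).
\end{align*}
No term on the right reads more than $3dt/4+O(1)$ digits. For $q=1,2,$ take $T_q(p,k)=k$ if $k\equiv q \pmod 2$ and $T_q(p,k)=2k$ otherwise. By Lemma \ref{lem.transfer}, two summands achieve every $\alpha<4/(3d),$ which is beyond the barrier $1/d.$

To get close to $s$ with few summands, we treat the frequency components of $f$ separately. The following decomposition is standard.

\begin{lem}\label{lem.LP}
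Every $f\in\mH^\bb$ can be written on $[0,1]^d$ as $f=\sum_{j\geq 0}f_j,$ where $f_j\in C^\infty(\R^d)$ is linear in $f$ and, for each multi-index $\nu,$
\begin{align*}
	\|\partial^\nu f_j\|_\infty\leq C(\bb,\nu)\|f\|_\bb\,2^{-j}\prod_{p=1}^d2^{j\nu_p/\beta_p}.
\end{align*}
\end{lem}

\begin{proof}
Extend $f$ to small negative $x_1$ by $\sum_{l=1}^{b+1}c_lf(-lx_1,x_2,\ldots,x_d),$ where $\sum_lc_l(-l)^k=1$ for $k=0,\ldots,b.$ Do the same at $x_1=1$ and multiply by a smooth cutoff in $x_1.$ This is a bounded operation for the norm in the first variable. It is also bounded for the other variables, because each new section is a bounded linear combination of old ones. Repeating it for $x_2,\ldots,x_d$ extends $f$ to $\R^d.$

Take $\rho\in C_c^\infty(\R)$ with integral one and vanishing moments of orders $1,\ldots,b.$ Put $\rho_{p,j}(x)=2^{j/\beta_p}\rho(2^{j/\beta_p}x)$ and $F_j=f*\bigotimes_p\rho_{p,j},$ and let $f_0=F_0$ and $f_j=F_j-F_{j-1}.$ Then $F_j\to f$ uniformly, and the bound for $j=0$ is clear. For $j\geq 1,$ the kernel defining $f_j$ is a sum of $d$ tensor products. The $p$-th has the factor $\rho_{p,j}-\rho_{p,j-1}$ in direction $p,$ and $\rho_{p',j}$ or $\rho_{p',j-1}$ in each direction $p'\neq p.$ This difference and its derivatives annihilate polynomials of degree at most $b$ and are supported within $O(2^{-j/\beta_p})$ of the origin. A Taylor expansion of $f$ in $x_p$ thus gives the factor $\|f\|_\bb2^{-j},$ and the $L^1$-norms of the differentiated kernels give the product.
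\end{proof}

We mostly use the lemma through Taylor's formula. If $u\geq 0$ and $|h_p|\leq 2\cdot 2^{-(j+u)/\beta_p}$ for all $p,$ then for each fixed $r\geq 0,$
\begin{align}
	\Big|f_j(\by+\bh)-\sum_{|\nu|\leq r}\frac{\partial^\nu f_j(\by)}{\nu!}\bh^\nu\Big|\lesssim\|f\|_\bb\,2^{-j-(r+1)u/b}.
	\label{eq.Taylor}
\end{align}
At accuracy $2^{-t},$ a component with $j$ well below $t$ depends on many late digits. On the other hand, it can be expanded around a point with few digits. The following schedules spend the digits saved on the expansion point on a small fraction of the late digits.

Let $r=4b,$ $B=72b^2$ and $\sigma_i=2^{-i},$ and fix an integer $M\geq 1.$ The index $q$ is either $0$ or a pair $(i,S),$ where $1\leq i\leq M$ and $S$ is a set of $r$ residues modulo $B.$ Define
\begin{align}
	T_0(p,k)=\frac{\beta_pk}{1+2b\sigma_M},\qquad
	T_{i,S}(p,k)=\begin{cases}\beta_pk/(1+4b\sigma_i), & k \bmod B\in S,\\ \beta_pk/(1-\sigma_i/2), & \text{otherwise.}\end{cases}
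	\label{eq.sched}
\end{align}

\begin{lem}\label{lem.tables}
For the schedules \eqref{eq.sched} and every real $t\geq 1,$
\begin{align}
	|D_0(t)|\leq(1+2b\sigma_M)\frac ts,\qquad|D_{i,S}(t)|\leq\Big(1-\frac{\sigma_i}4\Big)\frac ts+dr.
	\label{eq.count}
\end{align}
Moreover, for $f\in\mH^\bb$ there are $h_q\in V(D_q(t)),$ linear in $f,$ such that
\begin{align*}
	\sum_q\|h_q\|_\infty\lesssim\|f\|_\bb,\qquad\Big\|f\circ X-\sum_qh_q\Big\|_\infty\lesssim\|f\|_\bb2^{-t}.
\end{align*}
The constants do not depend on $M.$
\end{lem}

\begin{proof}
The bound on $|D_0(t)|$ is immediate. Put $v_i=(1-\sigma_i/2)t$ and $w_i=(1+4b\sigma_i)t.$ The number of digits of $x_p$ in $D_{i,S}(t)$ is at most
\begin{align*}
	\frac{v_i}{\beta_p}+r\Big(\frac{w_i-v_i}{B\beta_p}+1\Big)=\Big(1-\frac{\sigma_i}2+\frac{r(4b+1/2)}B\sigma_i\Big)\frac t{\beta_p}+r.
\end{align*}
As $r(4b+1/2)\leq 18b^2=B/4,$ summing over $p$ proves \eqref{eq.count}.

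Let $\|f\|_\bb\leq 1$ and $\bx=X(\omega).$ Note that the digits with $\beta_pk>w$ contribute at most $2\cdot 2^{-w/\beta_p}$ to $x_p.$ We discard all $f_j$ with $j>t,$ at a cost of $O(2^{-t}).$ Now let $j\leq t$ and $u=t-j.$

Suppose first that $u\leq\sigma_Mt.$ We approximate $f_j(\bx)$ by setting the digits outside $D_0(t)$ to zero. Since $(1+2b\sigma_M)t\geq j+2bu,$ the error is $O(2^{-j-2u})$ by \eqref{eq.Taylor} with degree zero.

Otherwise, $\sigma_it<u\leq 2\sigma_it$ for exactly one $i\in\{1,\ldots,M\},$ and then $v_i\geq j+u/2$ and $w_i\geq j+2bu.$ Let $\by$ collect the digits with $\beta_pk\leq v_i.$ For $l=1,\ldots,B,$ let $\bz_l$ collect those with $v_i<\beta_pk\leq w_i$ and $k\equiv l\pmod B.$ Apply \eqref{eq.Taylor} with degree zero to remove the remaining digits, and then with degree $r$ to expand around $\by.$ Since $(r+1)/(2b)\geq 2,$ we obtain
\begin{align*}
	f_j(\bx)=\sum_{|\nu|\leq r}\frac{\partial^\nu f_j(\by)}{\nu!}(\bz_1+\ldots+\bz_B)^\nu+O(2^{-j-2u}).
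\end{align*}
Multiplying out gives a bounded number of terms, each of size $O(2^{-j})$ by Lemma \ref{lem.LP}. Each term involves $\by$ and at most $r$ of the vectors $\bz_l,$ and so it belongs to $V(D_{i,S}(t))$ for some $S.$ Assign it to one such $S,$ chosen independently of $f.$

Let $h_q$ be the sum of all terms assigned to $q,$ over all $j\leq t.$ The norms of the terms add up to $O(\sum_j2^{-j})=O(1).$ The errors add up to $O(\sum_{j\leq t}2^{-t-(t-j)})=O(2^{-t}).$
\end{proof}

\begin{thm}\label{thm.rep}
Let $\bb\in(0,b]^d,$ $\eps\in(0,1)$ and $\alpha=(1-\eps)s.$
\begin{compactitem}
\item[(i)] For
\begin{align*}
	N=1+\binom{72b^2}{4b}\Big\lceil\log_2\frac{2b}\eps\Big\rceil,
\end{align*}
there are $\phi_{p,q}:[0,1]\to[0,1]$ such that every $f\in\mH^\bb$ satisfies \eqref{eq.KA} on all of $[0,1]^d.$ The outer functions are linear in $f,$ and $\|g_q\|_{C^\alpha(\R)}\leq C(\bb,b,\eps)\|f\|_\bb.$
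\item[(ii)] In the isotropic case, one can take $\phi_{p,q}=\lambda^{p-1}\phi_{1,q},$ and the same interior functions work for all $\beta\in(0,b].$
\item[(iii)] If $\alpha<1,$ then (i) holds with strictly increasing interior functions for some other finite $N.$
\end{compactitem}
\end{thm}

\begin{proof}
{\it (i):} Take $M=\lceil\log_2(2b/\eps)\rceil,$ so that $2b\sigma_M\leq\eps.$ By Lemma \ref{lem.tables}, we can apply Lemma \ref{lem.transfer} with $\bar\alpha=s/(1+\eps)>\alpha.$

{\it (ii):} In the isotropic case, neither the order in which \eqref{eq.sched} lists the digits nor the ratio $\bar\alpha/\alpha$ depends on $\beta.$ Moreover, $n_q(p,k)=n_q(1,k)+p-1.$ The claim follows from \eqref{eq.phi}.

{\it (iii):} Choose $\alpha<\bar\alpha<\alpha'<\min(s,1)$ and a positive integer $m$ with $1/\alpha'+d/m\leq 1/\bar\alpha.$ For $l\in\{1,2,\ldots\}^d,$ write $e(l)=\sum_p(l_p-1).$ For each $l$ with $e(l)\leq m/\alpha',$ we use the schedule $T_l(p,k)=mk/l_p.$ It is strictly increasing in $k,$ and $|D_l(t)|\leq t(e(l)+d)/m\leq t/\bar\alpha.$

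It remains to check \eqref{eq.dist} for $\|f\|_\bb\leq 1.$ For $i\geq 1,$ let $P_{p,i}$ be the projection that sets the digits $k>it/m$ of $x_p$ to zero, and let $P_{p,0}=0.$ Put $\Delta_l=\prod_p(P_{p,l_p}-P_{p,l_p-1}).$ This is a mixed difference in the variables with $l_p\geq 2,$ with steps at most $2\cdot 2^{-(l_p-1)t/m}.$ Lemma \ref{lem.LP} and the inequality $\min(1,y)\leq y^{\alpha'}$ give
\begin{align*}
	\|\Delta_l(f\circ X)\|_\infty&\lesssim\sum_j2^{-j}\prod_p\min\big(1,2^{j/\beta_p-(l_p-1)t/m}\big)\\
	&\leq 2^{-\alpha'e(l)t/m}\sum_j2^{-j(1-\alpha'/s)}\lesssim 2^{-\alpha'e(l)t/m}.
\end{align*}
By continuity, $f\circ X=\sum_l\Delta_l(f\circ X).$ The terms with $e(l)\leq m/\alpha'$ lie in $V(D_l(t)),$ and the others add up to $O(2^{-t}).$
\end{proof}

The number of summands in (i) does not depend on the dimension. We have not tried to optimize its dependence on $b.$ The $g_q$ are supported in $[-1,2],$ and so they can be merged into a single outer function by shifting the $q$-th argument by $4q.$ If $\max_p\beta_p\leq 1,$ Lemma \ref{lem.transfer} with the single schedule $T(p,k)=\beta_pk$ gives every $\alpha<s$ with $N=1.$ In the isotropic case, this is the construction behind Theorem \ref{thm.SH} with $1/3$ replaced by $\lambda.$

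As in \cite{SH}, the interior functions are discontinuous. We do not know whether they can be chosen continuous, or whether they can be chosen monotone for $\alpha\geq 1.$

\section{Lower bounds for the number of summands}\label{sec.lower}

A comparison of metric entropies, as in the work of Vitushkin and Kolmogorov (see \cite{Lorentz}), rules out $\alpha>s.$ It does not exclude $\alpha=s,$ and the exponent it gives does not depend on $N.$ The next theorem shows that the loss in Theorem \ref{thm.rep} is unavoidable as soon as one smoothness index exceeds one. The parameter $\kappa$ allows for outer functions on Cantor sets. For $\kappa=1,$ the assumption on the interior maps says only that they are bounded.

\begin{thm}\label{thm.lower}
Suppose that $\beta_1>1$ and put $\theta:=\min(1,1/s)-1/\beta_1>0.$ Let $\kappa\in(0,1]$ and let $\Phi_1,\ldots,\Phi_N:[0,1]^d\to\R$ be arbitrary maps whose ranges can be covered by $O(\delta^{-\kappa})$ intervals of length $\delta,$ for all $\delta\in(0,1].$ If every $f\in\mH^\bb$ is of the form $f=\sum_qg_q\circ\Phi_q$ with $g_q\in C^\alpha(\R),$ then
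\begin{align*}
	\frac\alpha\kappa<(1-\eps_N)s,\qquad\eps_N:=\frac\theta 8\Big(3+\frac 4{\theta s}\Big)^{-N}.
\end{align*}
\end{thm}

\begin{proof}
Write $\eps=\eps_N$ and assume that the conclusion fails. After decreasing $\alpha,$ we have $\alpha/\kappa=(1-\eps)s.$ The tuples $(f,g_1,\ldots,g_N)$ with $f=\sum_qg_q\circ\Phi_q$ form a closed subspace of $\mH^\bb\times C^\alpha(\R)^N$ that projects onto $\mH^\bb.$ By the open mapping theorem, the outer functions can be chosen with $\|g_q\|_{C^\alpha}\lesssim\|f\|_\bb.$

The proof has four parts. In (A) and (B), we find many pairs of nearby points that the maps $\Phi_q$ separate only inside a few short intervals. In (C), we combine the pairs into a linear functional that is small on every $g\circ\Phi_q.$ In (D), we find an $f$ on which it is large.

Let the integer $t$ tend to infinity, and set
\begin{align*}
	A=2+\frac 4{\theta s},\qquad u_k=\eps(1+A)^k\leq\frac\theta 8,\quad k=0,\ldots,N.
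\end{align*}
For $\tau>0,$ a \emph{$\tau$-box} is a box of the grid on $[0,1]^d$ with side lengths $2^{-\lfloor\tau/\beta_p\rfloor}.$ The number of $\tau$-boxes is of order $2^{\tau/s}.$ Partition $\R$ into dyadic intervals of length $\delta\asymp 2^{-t/(s\kappa)},$ called \emph{cells}, and let $c_q(\bx)$ be the cell containing $\Phi_q(\bx).$ Each $c_q$ takes $O(2^{t/s})$ values.

{\it (A):} In each $t$-box, place $2^t$ points on a line parallel to the first axis, with spacing $2^{-t-\lfloor t/\beta_1\rfloor}.$ Call $I\subseteq\{1,\ldots,N\}$ admissible for the box if there is a set $U$ of at least $2^{t-u_{|I|}t}$ of these points on which every $c_q$ with $q\in I$ is constant. The empty set is admissible. Choose an admissible $I$ of maximal size and a corresponding $U,$ and write $u=u_{|I|}.$ For every nonempty $S$ disjoint from $I$ and every $\bx\in U,$
\begin{align}
	\big|\{\by\in U:c_q(\by)=c_q(\bx)\text{ for all }q\in S\}\big|\leq 2^{-Aut|S|}|U|.
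	\label{eq.spread}
\end{align}
Otherwise $I\cup S$ would be admissible, because $u(1+A|S|)\leq u_{|I|+|S|}.$

At least a fraction $2^{-N}$ of the $t$-boxes lead to the same $I.$ We fix this $I,$ and with it $u\geq\eps.$ Put
\begin{align*}
	v=\frac{4u}\theta\leq\frac 12,\qquad\tau=(1-v)t.
\end{align*}
All $\tau$-boxes consist of equally many $t$-boxes. Hence at least a fraction $2^{-N}$ of them contain a $t$-box that leads to $I.$ Among these, choose a family $\mR$ with $|\mR|\gtrsim 2^{\tau/s}$ whose threefold concentric enlargements have disjoint interiors. For each $R\in\mR,$ select one such $t$-box in $R$ and denote its point set by $U_R.$

{\it (B):} Consider all pairs $(q,c)$ with $c$ a value of $c_q.$ Mark them independently with probability
\begin{align*}
	\pi=2^{-(A-1)ut}=2^{-vt/s-ut}.
\end{align*}
The expected number of marks is $O(2^{\tau/s-ut})=o(|\mR|).$ Call a point $\bx$ \emph{covered} if $(q,c_q(\bx))$ is marked for every $q\notin I.$

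Let $U'$ consist of the first, or of the last, $\lfloor|U_R|/3\rfloor$ points of $U_R.$ For large $t,$ we have $|U'|\geq|U_R|/4.$ Let $Z$ be the fraction of covered points in $U'$ and let $m=N-|I|.$ Then $\mathbb EZ=\pi^m.$ If $S$ is the set of indices outside $I$ for which two points have the same cell, then both points are covered with probability $\pi^{2m-|S|}.$ By \eqref{eq.spread},
\begin{align*}
	\mathbb EZ^2\leq\pi^{2m}+4\sum_{S\neq\emptyset}2^{-Aut|S|}\pi^{2m-|S|}\leq\pi^{2m}\big(1+2^{N+2}2^{-ut}\big).
\end{align*}
Chebyshev's inequality gives $\mathbb P(Z=0)\leq 2^{N+2}2^{-ut}=o(1).$ By Markov's inequality, there is thus a marking with $o(|\mR|)$ marks such that, for at least half of the boxes $R\in\mR,$ the first third of $U_R$ contains a covered point $\bx_R$ and the last third contains a covered point $\by_R.$ We fix this marking and remove the other boxes from $\mR.$ At least $|U_R|/3$ points lie between $\bx_R$ and $\by_R,$ and so their first coordinates satisfy
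\begin{align}
	y_{R,1}-x_{R,1}\gtrsim 2^{-ut-t/\beta_1}.
	\label{eq.sep}
\end{align}

{\it (C):} Partition $\R$ also into \emph{long} dyadic intervals of length $\Delta\asymp 2^{-\tau/(s\kappa)}.$ We take the implied constant so large that the range of each $\Phi_q$ meets at most $|\mR|/(2N\lceil\alpha\rceil)$ of them. For large $t,$ we have $\delta\leq\Delta\leq 1.$ We look for a functional
\begin{align*}
	\Lambda(f)=\sum_{R\in\mR}w_R\big(f(\by_R)-f(\bx_R)\big),\qquad\sum_{R}|w_R|=1,
\end{align*}
such that, for each $q,$ $\Lambda(g\circ\Phi_q)=0$ in the following two cases:
\begin{compactitem}
\item[(a)] $g$ is the indicator of a cell $c$ for which $(q,c)$ is marked;
\item[(b)] $g$ is a polynomial of degree less than $\lceil\alpha\rceil$ on every long interval.
\end{compactitem}
These are at most $o(|\mR|)+|\mR|/2$ homogeneous linear equations in $|\mR|$ unknowns, and so $\Lambda$ exists.

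We claim that $\Lambda(g\circ\Phi_q)=0$ for every $g$ that is constant on each cell. For $q\in I,$ this holds because $c_q(\bx_R)=c_q(\by_R).$ For $q\notin I,$ it follows from (a), because all points $\bx_R,\by_R$ are covered.

Now let $\|g\|_{C^\alpha}\leq 1.$ On each long interval, subtract from $g$ its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at the midpoint. By (b), this does not change $\Lambda(g\circ\Phi_q).$ On each cell, the remainder differs from a constant by $O(\delta^\alpha)$ if $\alpha\leq 1$ and by $O(\Delta^{\alpha-1}\delta)$ if $\alpha>1.$ By the claim, $|\Lambda(g\circ\Phi_q)|\lesssim\Delta^\alpha(\delta/\Delta)^{\min(\alpha,1)}.$ Here $\Delta^\alpha\asymp 2^{-(1-\eps)\tau}$ and $\delta/\Delta\asymp 2^{-vt/(s\kappa)},$ while
\begin{align*}
	\frac{\min(\alpha,1)}{s\kappa}\geq\min\Big(1-\eps,\frac 1s\Big)\geq\frac 1{\beta_1}+\theta-\eps.
\end{align*}
Summing over $q$ and using $\theta v=4u,$ we find for all $f\in\mH^\bb,$
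\begin{align}
	|\Lambda(f)|\lesssim\|f\|_\bb\,2^{-\tau-vt/\beta_1}\,2^{(2\eps-4u)t}.
	\label{eq.small}
\end{align}

{\it (D):} Fix $\psi\in C_c^\infty((-1,2)^d)$ with $\psi(\bx)=x_1$ on $[0,1]^d.$ Let $\psi_R$ be obtained from $\psi$ by the translation and coordinatewise dilation that take $[0,1]^d$ to $R.$ The $\psi_R$ have disjoint supports, and $R$ has side lengths at least $2^{-\tau/\beta_p}.$ Hence $f=2^{-\tau}\sum_R\operatorname{sign}(w_R)\psi_R$ satisfies $\|f\|_\bb\lesssim 1.$ By \eqref{eq.sep},
\begin{align*}
	\Lambda(f)=2^{-\tau}\sum_R|w_R|\,2^{\lfloor\tau/\beta_1\rfloor}(y_{R,1}-x_{R,1})\gtrsim 2^{-\tau-vt/\beta_1}\,2^{-ut}.
\end{align*}
Together with \eqref{eq.small}, this gives $2^{(3u-2\eps)t}\lesssim 1.$ Since $u\geq\eps,$ this is false for large $t.$
\end{proof}

In the isotropic case, the test functions in (D) are also bounded in the usual H\"older norm, so the theorem holds for that class as well. Theorems \ref{thm.rep} and \ref{thm.lower} combine to the following statement. If $\max_p\beta_p>1,$ a representation \eqref{eq.KA} of $\mH^\bb$ with fixed bounded interior functions and outer functions in $C^\alpha$ exists exactly when $\alpha<s.$ For $\alpha=(1-\eps)s,$ the least possible number of summands $N^*(\eps)$ satisfies
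\begin{align*}
	\frac{\log(\theta/(8\eps))}{\log(3+4/(\theta s))}<N^*(\eps)\leq 1+\binom{72b^2}{4b}\Big\lceil\log_2\frac{2b}\eps\Big\rceil.
\end{align*}
Thus $N^*(\eps)\asymp\log(1/\eps)$ as $\eps\downarrow 0,$ whereas $N^*(\eps)=1$ if $\max_p\beta_p\leq 1.$

Some dependence of $N$ on $b$ is necessary too. Even for polynomials, a fixed number of summands limits the smoothness of the outer functions.

\begin{lem}
Let $\Phi_1,\ldots,\Phi_N:[0,1]^d\to\R$ be bounded. If every polynomial is of the form $\sum_qg_q\circ\Phi_q$ with $g_q\in C^\alpha(\R),$ then $\alpha\leq 2N^3.$
\end{lem}

\begin{proof}
Put $r=2N^2.$ If the claim fails, we may assume that $Nr<\alpha\leq Nr+1.$ The polynomials of degree at most $r$ form a space of dimension at least $(r+1)(r+2)/2>N(Nr+1).$ Using a basis, choose the outer functions of such a polynomial $P$ linearly in $P,$ so that $\|g_q\|_{C^\alpha}\lesssim\|P\|_\infty.$

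For $\delta\in(0,1),$ the cube is the union of $O(\delta^{-N})$ sets on each of which every $\Phi_q$ stays in an interval of length $\delta.$ The closure $E$ of one of these sets has measure $|E|\gtrsim\delta^N.$ By counting dimensions, there is a $P$ with $\|P\|_\infty=1$ for which each $g_q$ has a vanishing Taylor polynomial of degree $Nr$ at the midpoint of its interval. Then $|P|\lesssim\delta^\alpha$ on $E.$ The multivariate Remez inequality \cite{BG} states that $\|P\|_\infty\leq(4d/|E|)^r\sup_E|P|.$ Hence $1\lesssim\delta^{\alpha-Nr}$ uniformly in $\delta,$ a contradiction.
\end{proof}

\section{Deep ReLU networks for arbitrary smoothness}\label{sec.ReLU}

As in \cite{SH}, a network has architecture $(L,(p_0,\ldots,p_{L+1}))$ if it has $L$ hidden layers and $p_j$ units in layer $j.$ Hidden units use the activation function $y_+=\max(y,0),$ and the output is an affine function of the last hidden layer. Shifts are counted as weights.

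We give two extensions of Theorem 3 in \cite{SH}. The first keeps the KA form, with a slowly growing number of summands. The second keeps the architecture, in which a narrow deep part is followed by one wide layer, and holds in the uniform norm.

\begin{thm}\label{thm.net}
Let $\bb\in(0,\infty)^d$ and $\gamma\in[1,\infty).$ There is a constant $C=C(\bb,\gamma)$ such that the following holds for all $n\geq 3$ and all $f\in\mH^\bb.$
\begin{compactitem}
\item[(i)] There are $N\leq C\log\log n$ shallow ReLU networks $\wt g_q$ with at most $Cn$ units in total, and ReLU networks $\wt\phi_{p,q}$ of width at most $C$ and depth at most $C\log n,$ such that
\begin{align*}
	\Big\|f-\sum_{q=1}^N\wt g_q\Big(\sum_{p=1}^d\wt\phi_{p,q}(x_p)\Big)\Big\|_{L^\gamma([0,1]^d)}\leq C\|f\|_\bb\,n^{-s}.
\end{align*}
\item[(ii)] There is a ReLU network $\wt f$ with architecture $(L,(d,W,\ldots,W,m,1)),$ where $L\leq C\log n,$ $W\leq C$ and $m\leq Cn,$ such that
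\begin{align*}
	\sup_{\bx\in[0,1]^d}\big|f(\bx)-\wt f(\bx)\big|\leq C\|f\|_\bb\,n^{-s}.
\end{align*}
\end{compactitem}
In both cases, the weights of the hidden units do not depend on $f$ and are bounded by $n^C.$ The output weights are linear in $f$ and bounded by $n^C\|f\|_\bb.$
\end{thm}

\begin{proof}
Part (A) recalls how digits are extracted and part (B) proves (i). For (ii), part (C) builds a partition of unity on whose supports the extraction is exact, and part (D) constructs the wide layer. Let $\|f\|_\bb\leq 1,$ $b=\lceil\max_p\beta_p\rceil,$ $t=1+s\log_2n$ and $\chi(y)=y_+-(y-1)_+.$ A bounded number of values can be passed through any number of layers in bounded width, since $y=y_+-(-y)_+.$

{\it (A):} Given a positive integer $K$ and $\zeta>0,$ define $x^{(0)}=x\in[0,1]$ and
\begin{align*}
	\wt a_k(x)=\chi\big((x^{(k-1)}-2^{-k})/\zeta\big),\qquad x^{(k)}=x^{(k-1)}-2^{-k}\wt a_k(x),\qquad k=1,\ldots,K.
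\end{align*}
A network of bounded width and depth $O(K)$ computes these values one after another. We always have $\wt a_k(x)\in[0,1].$ If $\dist(x,2^{-K}\Z)\geq\zeta,$ then $\wt a_k(x)=a_k(x)$ for all $k\leq K.$ Indeed, by induction, $x^{(k-1)}-2^{-k}$ differs from $x$ by a multiple of $2^{-K}.$ Its absolute value is therefore at least $\zeta,$ and it is positive exactly if $a_k(x)=1.$

{\it (B):} Apply Lemma \ref{lem.tables} with $M=\lceil\log_2t\rceil.$ There are $O(\log\log n)$ schedules, and $1/2<\sigma_Mt\leq 1.$ By \eqref{eq.count},
\begin{align*}
	\sum_q2^{|D_q(t)|}\lesssim 2^{t/s}\Big(1+\sum_{i=1}^M2^{-2^{M-i}/(8s)}\Big)\lesssim n.
\end{align*}
Read the digits in $D_q(t)$ as the binary expansion of an integer $J_q(\bx).$ This is a sum of univariate functions of $x_1,\ldots,x_d,$ each a linear combination of digits with $k\leq K,$ for some $K=O(\log n).$ Let $\wt\phi_{p,q}$ be these functions with $a_k$ replaced by $\wt a_k,$ where $\zeta=2^{-K-\gamma t}.$

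The function $h_q$ from Lemma \ref{lem.tables} depends only on $J_q.$ Let $\wt g_q$ interpolate its values linearly between the integers $0,\ldots,2^{|D_q(t)|}-1$ and be constant outside their range. This requires the units $(y-j)_+$ for these integers $j,$ and $\|\wt g_q\|_\infty\leq\|h_q\|_\infty.$ By (A), the network equals $\sum_qh_q$ outside a set of measure at most $2d\zeta2^K=2d\,2^{-\gamma t}.$ The error is $O(2^{-t})$ outside this set and $O(1)$ on it. This proves (i).

{\it (C):} Now let $K_p=\lceil t/\beta_p\rceil,$ $K=\max_pK_p$ and $\zeta=2^{-K}/(4d+4).$ For $i=0,\ldots,d,$ put $y_p^i=x_p/2+4i\zeta\in[0,1]$ and
\begin{align*}
	u_i=\chi\Big(\zeta^{-1}\min_p\dist(y_p^i,2^{-K}\Z)-1\Big),\qquad w_i=\chi\Big(\sum_{l\leq i}u_l\Big)-\chi\Big(\sum_{l<i}u_l\Big).
\end{align*}
For fixed $p,$ the $d+1$ points $y_p^i$ are equally spaced modulo $2^{-K}$ with spacing $4\zeta.$ At most one of them has distance less than $2\zeta$ from $2^{-K}\Z.$ As there are only $d$ coordinates, $u_i=1$ for some $i.$ It follows that $\sum_iw_i=1$ and $0\leq w_i\leq u_i.$ If $w_i>0,$ then (A) extracts the first $K$ digits of $y_1^i,\ldots,y_d^i$ without error.

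Let $\Theta_k$ be the $k$-fold composition of the tent map $y\mapsto 2\min(y,1-y)$ on $[0,1].$ Since $\dist(y,2^{-K}\Z)=2^{-K-1}\Theta_{K+1}(y),$ all $w_i$ are computed exactly in bounded width and depth $O(\log n).$

{\it (D):} Let $J_i(\bx)$ be the integer whose binary expansion consists of the first $K_p$ digits of $y_p^i$ for $p=1,\ldots,d.$ It lies in $\{0,\ldots,m_0-1\},$ where $m_0=2^{K_1+\ldots+K_d}\lesssim n.$ On a level set of $J_i,$ the variable $x_p$ varies by at most $2\cdot 2^{-t/\beta_p}.$ For each nonempty level set $\{J_i=J\},$ write the Taylor polynomial of degree $b$ of $\sum_{j\leq t}f_j$ at a fixed point of the set as $\sum_{|\nu|\leq b}c_{i,\nu}(J)\bx^\nu.$ For empty level sets, put $c_{i,\nu}(J)=0.$ By Lemma \ref{lem.LP}, the coefficients are linear in $f$ and bounded by $n^{C_1}$ for a constant $C_1.$ By \eqref{eq.Taylor}, the component $f_j$ with $j\leq t$ contributes an error $O(2^{-t-(t-j)/b}).$ Therefore
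\begin{align}
	f(\bx)=\sum_{i=0}^d\sum_{|\nu|\leq b}w_i\,\bx^\nu\,c_{i,\nu}(J_i(\bx))+O(2^{-t}).
	\label{eq.local}
\end{align}

Truncating Yarotsky's series $y^2=y-\sum_{k\geq 1}4^{-k}\Theta_k(y)$ \cite{Y17} and polarizing, we can multiply numbers in $[0,1]$ up to an error $\eta$ in bounded width and depth $O(\log(1/\eta)).$ After clipping, this yields network outputs $z_{i,\nu}\in[0,w_i]$ with $|z_{i,\nu}-w_i\bx^\nu|\leq n^{-C_1-s},$ in depth $O(\log n).$ By \eqref{eq.local}, the function
\begin{align*}
	\wt f:=\sum_{i,\nu}z_{i,\nu}\,c_{i,\nu}(J_i)
\end{align*}
has uniform error $O(n^{-s}).$

It remains to show that a network computes $\wt f$ exactly. Write $z=z_{i,\nu}.$ For all $\bx$ and all $k\leq K,$
\begin{align*}
	\big(z+\wt a_k(y_p^i)-1\big)_+=z\,a_k(y_p^i).
\end{align*}
For $z=0$ both sides vanish, and for $z>0$ we have $w_i>0,$ so that the digit is exact. Accumulating these terms with the appropriate powers of two computes $zJ_i$ in bounded width and depth $O(\log n).$ Finally, every function $c$ on $\{0,\ldots,m_0-1\}$ has the form $c(J)=c(0)+\sum_{j=0}^{m_0-2}e_j(J-j)_+,$ where the $e_j$ are linear in $c$ and $|e_j|\leq 4\max|c|.$ Since $z\geq 0,$
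\begin{align*}
	z\,c(J_i)=c(0)z_++\sum_{j=0}^{m_0-2}e_j\,(zJ_i-jz)_+.
\end{align*}
The last hidden layer thus needs $m_0$ units for each pair $(i,\nu),$ and none of them depends on $f.$ In both constructions, all weights are bounded by a power of $n.$
\end{proof}

The network in (ii) has $O(n)$ parameters even if all zero weights are counted. For $\beta_1=\ldots=\beta_d\leq 1$ and $n=2^{Kd},$ it has the shape and the rate of the network in \cite{SH}, with the uniform norm in place of an $L^\gamma$-norm. Unlike there, the constants are not explicit.

The rate $n^{-s}$ is optimal among networks in which only $O(n)$ output weights depend on $f.$ Such networks lie in a fixed linear space of dimension $O(n).$ Take a grid of $t$-boxes with $2^{t/s}\asymp n$ that has more boxes than this dimension. Some nonzero signed measure on the centers of the boxes annihilates the space. A sum of bumps of height $2^{-t}$ with the matching signs has bounded norm in $\mH^\bb$ and uniform distance at least $2^{-t}\asymp n^{-s}$ from the space.

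\section{Related literature}\label{sec.lit}

The closest work is \cite{SH}. From there we take the idea of encoding digits in a Cantor set to obtain regularity of the outer function, and the implementation of the interior function by bit extraction. The representations for $\beta>1$ and the lower bounds on the number of summands have no counterpart in that article.

For continuous interior functions, \cite{MY} and \cite{LS} derive network approximation rates under assumptions on the outer function. In \cite{LS}, it is noted as an open problem to describe the functions whose outer function is well behaved. Theorem \ref{thm.rep} gives a sufficient condition in terms of classical smoothness, but for different interior functions, and so it does not answer that question. The construction in \cite{Song} has $C^2$ interior and outer functions and is approximate. Exact representation of all smooth functions is impossible with fixed continuously differentiable interior functions \cite{VH}.

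For general ReLU networks, the approximation rates on H\"older classes were developed in \cite{Y17,Y18,LSYZ}, among others. Nagler \cite{Nagler} recently obtained the sharp rate $(W^2L^2\log W)^{-\beta/d}$ for width $O(W),$ depth $O(L)$ and bounded weights. Theorem \ref{thm.net} does not improve this rate, which is attained by encoding the target in the hidden layers. It concerns the setting of \cite{SH}, where all hidden layers are fixed. The local Taylor expansions and shifted grids in part (ii) are common in this literature. In \cite{LSYZ,Nagler}, the shifted copies are combined by medians. We use a partition of unity in front of the wide layer, which keeps the network linear in $f.$

Several ingredients of our proofs come from other fields. Approximating a smooth function by a sum of tables, each indexed by a subset of the input bits, is the multipartite table method of computer arithmetic \cite{Muller,dDT}. That method also pairs late bits with a coarse expansion point. Lemma \ref{lem.tables} can be viewed as a multivariate, higher order version in which the index sets are nested across accuracies. The operator $I-R_t$ in Lemma \ref{lem.transfer} is a Boolean sum of projections \cite{DS}, and the proof of Theorem \ref{thm.rep}(iii) uses Smolyak's sparse grid decomposition \cite{Smolyak}. In the proof of Theorem \ref{thm.lower}, the random marking adapts the cell sampling technique for data structure lower bounds \cite{PTW,Larsen}. Condition \eqref{eq.spread} is a spreadness condition of the kind used for the sunflower lemma \cite{ALWZ}.

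\end{document}
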